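# Sharp iteration bounds for the semismooth Newton method with polytopal control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method is considered for linear-quadratic optimal control of an $H^2$-regular elliptic system, with control values in a polytope in $\mathbb R^l$ with $m$ facets. For a fixed system and control cost, and among runs whose errors contract by a fixed factor, the worst-case number of steps needed to reduce the error by the factor $e^{-L}$ is shown to be of exact order $L/\log(2+L/m^{\lfloor l/2\rfloor})$ for $m\ge 4l$ and $L\ge1$. Superlinear convergence can thus be delayed by order $m^{\lfloor l/2\rfloor}$ steps. This happens for every such system and every positive control cost, with polytopes arbitrarily close to a cube. For the Laplacian, $4l$ inequalities can cause a delay exponential in $l$. For regular $m$-gons the worst delay is of order $\log m$.

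*Keywords:* optimal control; polytopal constraints; semismooth Newton method; iteration complexity; lower bounds.

## 1. Introduction

Semismooth Newton methods are standard solvers for optimal control problems with pointwise control constraints. They converge locally superlinearly in function space, and their local behaviour is stable under mesh refinement; see Hintermüller *et al.* (2003), Hintermüller & Ulbrich (2004) and Ulbrich (2011). Line search globalizations are analysed in Hinze & Vierling (2009) and Wachsmuth (2025). For obstacle and Signorini problems, where the function space theory does not apply, Papadopoulos & Hintermüller (2026) study how refinement postpones the superlinear phase.

Vector-valued controls bring in a further parameter, namely the complexity of the set of admissible values. A class of affine constraints is treated in De Los Reyes & Kunisch (2009), and polyhedral penalties in Clason *et al.* (2021). Our starting point is Kunisch & Lu (2013). They prove local superlinear convergence for elliptic systems with controls in a convex polygon, and remark that their approach extends to controls with $l$ components. Their conclusion is the same for a square as for a polygon with many sides. We are not aware of earlier upper or lower bounds for this problem class that describe how the convergence depends on the number of constraints. Here we determine this dependence up to constant factors.

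Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, let $\omega\subset\Omega$ be open and nonempty, and let $l\ge2$. Let $\Lambda:H_0^1(\Omega,\mathbb R^l)\to H^{-1}(\Omega,\mathbb R^l)$ be a bounded, coercive elliptic operator. We assume that $\Lambda$ and $\Lambda^*$ restrict to isomorphisms from $W=H^2(\Omega,\mathbb R^l)\cap H^1_0(\Omega,\mathbb R^l)$ onto $L^2(\Omega,\mathbb R^l)$. Extension by zero from $\omega$ to $\Omega$ is denoted by $\mathcal B$. Given $\alpha>0$, $y_d\in L^2(\Omega,\mathbb R^l)$ and a convex polytope $K\subset\mathbb R^l$ with nonempty interior, we consider the following problem.

**Problem 1.1.** Minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ subject to $\Lambda y=\mathcal Bu$ and $u(x)\in K$ for a.e. $x\in\omega$.

Let $P$ be the Euclidean projection onto $K$. The unique solution is characterized by
$$\Lambda y_*=\mathcal Bu_*,\qquad \Lambda^*p_*=y_d-y_*,\qquad u_*=P(q_*),\qquad q_*=\alpha^{-1}\mathcal B^*p_*. \tag{1.1}$$
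For a nonempty face $F$ of $K$, including $K$ itself, let $\Pi_F$ be the orthogonal projection onto the affine hull of $F$, and let $G_F$ be its linear part. Let $F(q)$ be the face that contains $P(q)$ in its relative interior, so that $P(q)=\Pi_{F(q)}(q)$. Starting from $p^0\in W$, and writing $q^k=\alpha^{-1}\mathcal B^*p^k$, the semismooth Newton method solves
$$\Lambda y^{k+1}=\mathcal Bu^{k+1},\qquad \Lambda^*p^{k+1}=y_d-y^{k+1},\qquad u^{k+1}(x)=\Pi_{F(q^k(x))}\big(q^{k+1}(x)\big). \tag{1.2}$$
For $l=2$ this is Algorithm 1 of Kunisch & Lu (2013) with the multiplier eliminated. The matrices $G_F$ are those computed in the proof of their Lemma 3.1.

**Definition 1.2.** A *run* is a sequence generated by (1.2). Its errors and quotients are
$$\delta_k=\alpha^{-1/2}\|\Lambda^*(p^k-p_*)\|,\qquad \theta_k=\delta_{k+1}/\delta_k,$$
with $\theta_k=0$ if $\delta_k=0$. For $\gamma\in(0,1)$, the run is *$\gamma$-contractive* if $\theta_k\le\gamma$ for all $k$.

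The error $\delta_k$ is equivalent to $\|p^k-p_*\|_{H^2}$. Every run that starts close enough to the solution is $\gamma$-contractive. If $\alpha\ge\|\Lambda^{-1}\mathcal B\|^2/\gamma$, then all runs are; see Remark 2.3.

Put $\nu=\lfloor l/2\rfloor$. Superlinear convergence means that $\theta_k\to0$. We show that contractive runs satisfy the stronger estimate
$$\sum_k\theta_k\le Cm^\nu$$
when $K$ has at most $m$ facets. At most $Cm^\nu/\theta$ steps can therefore have a quotient of $\theta$ or more.

Our main result, Theorem 4.3, is that this count is attained up to a constant, for all $m\ge4l$ and all small $\theta$. It holds for every $\Lambda$, $\omega$ and $\alpha$ as above, with polytopes arbitrarily close to a cube. The worst case is thus governed by the maximal number of faces of the polytope, which for $l\ge4$ is much larger than the number of inequalities. These are statements in exact arithmetic, and the extremal polytopes have features on many very small scales. We show that a logarithmic delay already occurs for regular polygons.

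Several earlier ideas enter the construction. Kinks at geometrically decreasing scales underlie the example of Kummer (1988) for the failure of Newton's method, and the convex set of Shapiro (1994) whose projection is not directionally differentiable. Polytopes whose planar shadows have order $m^\nu$ vertices were found by Amenta & Ziegler (1999). A large shadow is not enough for our purpose, since each of its edges must lie at its own prescribed scale. We obtain such shadows from a hyperbolic variant, in base $n$, of the folding construction of Ben-Tal & Nemirovski (2001). Interlaced inequalities that generate exponentially many scales also appear in the lower bound of Allamigeon *et al.* (2018) for interior point methods.

Section 2 contains the error equation and the upper bound. The polytopes are constructed in Section 3, and the lower bound is proved in Section 4. Section 5 treats regular polygons.

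We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and inner products, $|\cdot|$ for the Euclidean norm and the Lebesgue measure, and $e_i$ for the unit vectors. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega,\omega,l,\Lambda,\alpha$ and the fixed number $\gamma\in(0,1)$.

## 2. Error equation and upper bound

Let $A=\alpha^{-1/2}\Lambda^{-1}\mathcal B$, acting from $L^2(\omega,\mathbb R^l)$ to $L^2(\Omega,\mathbb R^l)$. Since $d\le3$, the space $W$ embeds into a Hölder space. Hence there is $\beta>0$ such that
$$\sup_{x\in\omega}|(A^*z)(x)|\le\beta\|z\|,\qquad \|Av\|\le\beta\|v\|_{L^1(\omega)}, \tag{2.1}$$
the second estimate being dual to the first. For $q,h\in\mathbb R^l$ define
$$r_F(q)=P(q)-\Pi_F(q),\qquad R(q,h)=r_{F(q+h)}(q)=P(q)-P(q+h)+G_{F(q+h)}h .$$
For fixed $q$, the remainder $R(q,h)$ takes only finitely many values. The following estimate is known; compare Armijo *et al.* (2024, Lemma 2.1).

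**Lemma 2.1.** For all $q,h\in\mathbb R^l$ we have $|R(q,h)|\le|h|$.

*Proof.* The map $P$ is continuous and piecewise affine, with linear parts $G_F$. Integration along the segment gives $P(q+h)-P(q)=\bar Gh$, where $\bar G$ is a convex combination of the $G_F$. Both $\bar G$ and $G_{F(q+h)}$ are symmetric with spectrum in $[0,1]$. Their difference therefore has norm at most one. □

For a run we set
$$z^k=\alpha^{-1/2}\Lambda^*(p^k-p_*),\qquad h^k=q^k-q_*=A^*z^k,\qquad G^k=G_{F(q^k)},\qquad R^k=R(q_*,h^k).$$
Thus $\delta_k=\|z^k\|$, and every $z^0\in L^2(\Omega,\mathbb R^l)$ corresponds to an initial guess $p^0\in W$.

**Lemma 2.2.** The iteration (1.2) is well defined, and
$$(I+AG^kA^*)z^{k+1}=AR^k. \tag{2.2}$$
Moreover,
$$|R^k(x)|\le\beta\delta_k,\qquad \delta_{k+1}\le\|AR^k\|\le\beta\|R^k\|_{L^1(\omega)}, \tag{2.3}$$
$$\|z^{k+1}-AR^k\|\le\beta^2\,|\{x:G^k(x)\ne0\}|\;\|AR^k\|. \tag{2.4}$$

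*Proof.* Subtracting (1.1) from (1.2) gives the equivalent equations
$$z^{k+1}=-A(u^{k+1}-u_*),\qquad u^{k+1}-u_*=G^kA^*z^{k+1}-R^k.$$
This is (2.2). The operator $AG^kA^*$ is self-adjoint and nonnegative, so $I+AG^kA^*$ has an inverse of norm at most one. By (2.1), $\|AG^kA^*\|\le\beta^2|\{G^k\ne0\}|$. The estimates now follow from (2.1) and Lemma 2.1. □

**Remark 2.3.** The two lemmas give $\theta_k\le\|A\|^2$. Thus all runs are $\gamma$-contractive if $\|A\|^2\le\gamma$. For arbitrary $\alpha$, let $r_{\min}(q)>0$ be the smallest nonzero number among the $|r_F(q)|$. By (2.3),
$$\theta_k\le\beta^2\,|\{x:r_{\min}(q_*(x))\le\beta\delta_k\}|.$$
The right-hand side tends to zero with $\delta_k$. This recovers local superlinear convergence, and shows that runs with sufficiently small $\delta_0$ are $\gamma$-contractive.

We measure the number of scales of $K$ by
$$s(K)=\max_{q\in\mathbb R^l}\ \#\{i\in\mathbb Z:\ 2^i\le|r_F(q)|<2^{i+1}\text{ for some face }F\}.$$

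**Theorem 2.4.** Every $\gamma$-contractive run satisfies
$$\sum_{k\ge0}\theta_k\le\frac{2\beta^2|\omega|}{1-\gamma}\,s(K). \tag{2.5}$$
If $K$ is a box, $s(K)$ may be replaced by $l$. If $K$ has at most $m$ facets, then
$$\sum_{k\ge0}\theta_k\le Cm^\nu,\qquad \delta_k\le\Big(\frac{Cm^\nu}{k}\Big)^k\delta_0\quad(k\ge1). \tag{2.6}$$

*Proof.* By (2.3),
$$\sum_k\theta_k\le\beta\int_\omega\ \sum_{k:\,\delta_k>0}\frac{|R^k(x)|}{\delta_k}\,dx .$$
Fix $x$ and $i$. All indices $k$ with $2^i\le|R^k(x)|<2^{i+1}$ satisfy $\delta_k\ge2^i/\beta$. By contractivity, the sum of $1/\delta_k$ over these indices is at most $2^{-i}\beta/(1-\gamma)$. They contribute at most $2\beta/(1-\gamma)$ to the integrand. At most $s(K)$ values of $i$ occur, which proves (2.5).

For a box, each component of $R^k(x)$ takes at most two nonzero values as $k$ varies. By the same argument, each of these values contributes at most $\beta/(1-\gamma)$.

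Finally, $s(K)$ is at most the number of faces of $K$. By the upper bound theorem (McMullen, 1970), an $l$-dimensional polytope with at most $m$ facets has at most $C_lm^{\lfloor l/2\rfloor}$ faces. This gives the first estimate in (2.6). The second follows from the inequality of arithmetic and geometric means, as in the analysis of quasi-Newton methods by Rodomanov & Nesterov (2022). □

## 3. Construction of the constraints

Fix $\tau\in(0,1)$ and an integer $n\ge2$. Put $N=n^\nu$, $b=4\tau/(1+\tau)$ and $t_j=4\tau^j$, and define
$$\psi(t)=\max_{0\le j<N}\big(\tau^jt-b\tau^{2j}\big).$$
This function is convex and strictly increasing, with breakpoints $t_1,\dots,t_{N-1}$. It is positive on $[t_{N-1},\infty)$. For $0\le j\le N-2$,
$$\psi'=\tau^j\ \text{ on }(t_{j+1},t_j),\qquad \partial\psi(t_{j+1})=[\tau^{j+1},\tau^j]. \tag{3.1}$$
We first represent its $n^\nu$ pieces by at most $\nu(n+1)$ inequalities in $\mathbb R^{2\nu}$.

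**Lemma 3.1.** There is a function $g:\mathbb R\times\mathbb R^{2\nu-2}\to\mathbb R$, the maximum of at most $\nu(n+1)$ affine functions, such that $g(0,0)\le0$ and, for every $t$, the function $g(t,\cdot)$ has exactly one minimizer and the minimum value $\psi(t)$.

*Proof.* For $\nu=1$ take $g=\psi$. Let $\nu\ge2$.

*Step 1: the inequalities.* Put $\ell_s(v)=\tau^{1/2-s}v+b\tau^{s-1/2}$. The inverse of $\psi$ is
$$\psi^{-1}(v)=\min_{0\le j<N}\ell_{j+1/2}(v).$$
With $\lambda=\log(1/\tau)$ and $0\le s\le M$, let
$$T_{M,s}(X,Y)=\frac{\sinh(\lambda(M-s))\,X+\sinh(\lambda s)\,Y}{\sinh(\lambda M)} .$$
Both coefficients are nonnegative, and both are positive if $0<s<M$. Since $s\mapsto\ell_s(v)$ solves $f''=\lambda^2f$, we have for every real $s'$
$$T_{M,s}\big(\ell_{s'}(v),\ell_{s'\pm M}(v)\big)=\ell_{s'\pm s}(v). \tag{3.2}$$

Set $M_i=n^{\nu-i}$, $X_0=\ell_0(v)$ and $Y_0=\ell_N(v)$. On the variables $t,X_1,Y_1,\dots,X_{\nu-1},Y_{\nu-1},v$ we impose, for $0\le i\le\nu-2$ and $0\le j\le n$,
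$$\begin{aligned}X_{i+1}&\le T_{M_i,\,jM_{i+1}}(X_i,Y_i)&&\text{if $j$ is even},\\ Y_{i+1}&\le T_{M_i,\,jM_{i+1}}(X_i,Y_i)&&\text{if $j$ is odd},\end{aligned}\tag{3.3}$$
together with
$$t\le T_{n,\,j+1/2}(X_{\nu-1},Y_{\nu-1}),\qquad 0\le j<n. \tag{3.4}$$
These are fewer than $\nu(n+1)$ affine inequalities.

*Step 2: their shadow.* Fix $v$. There is $s_*\in[0,N]$ such that, for $s\in[0,N]$, the value $\ell_s(v)$ is an increasing function of $|s-s_*|$. Indeed, for $v>0$ it is a positive multiple of $\cosh(\lambda(s-\bar s))$ for some $\bar s\in\mathbb R$, and we take the point of $[0,N]$ nearest to $\bar s$. For $v\le0$ it decreases in $s$, and we take $s_*=N$.

Choose closed intervals $[0,N]=I_0\supset I_1\supset\dots\supset I_{\nu-1}\ni s_*$ such that the endpoints of $I_i$ are consecutive multiples of $M_i$. Call the even multiple $s_i$ and the odd multiple $s_i'$. Put
$$\bar X_i=\ell_{s_i}(v),\qquad \bar Y_i=\ell_{s_i'}(v),$$
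so that $(\bar X_0,\bar Y_0)=(X_0,Y_0)$.

Insert $(\bar X_i,\bar Y_i)$ into the right-hand sides of (3.3). By (3.2), the first line yields the values $\ell_s(v)$, where $s$ runs through the even multiples of $M_{i+1}$ in $I_i$. Among these multiples $s_{i+1}$ is nearest to $s_*$, so the smallest value is $\bar X_{i+1}$. In the same way, the smallest value in the second line is $\bar Y_{i+1}$. Inserting $(\bar X_{\nu-1},\bar Y_{\nu-1})$ into (3.4) yields $\ell_s(v)$ for $s\in I_{\nu-1}\cap(\mathbb Z+\frac12)$. The smallest of these values is $\psi^{-1}(v)$.

Since the coefficients are nonnegative, induction shows that every solution of (3.3) and (3.4) satisfies
$$X_i\le\bar X_i,\qquad Y_i\le\bar Y_i,\qquad t\le\psi^{-1}(v).$$
Conversely, the barred values give a solution whenever $t\le\psi^{-1}(v)$.

If $t=\psi^{-1}(v)$, this is the only solution. The coefficients in (3.4) are positive, which forces $(X_{\nu-1},Y_{\nu-1})=(\bar X_{\nu-1},\bar Y_{\nu-1})$. Suppose that equality holds at level $i+1$. As $n\ge2$, one of $s_{i+1},s_{i+1}'$ is interior to $I_i$. The corresponding inequality in (3.3) is tight at the barred values and has two positive coefficients. It therefore forces equality at level $i$.

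*Step 3: a shear.* Substitute $X_i=\xi_{2i-1}+\varepsilon^iv$ and $Y_i=\xi_{2i}+\varepsilon^iv$ for $1\le i\le\nu-1$. In an inequality whose right-hand side involves level $i$, the coefficient of $v$ on the right is a fixed positive multiple of $\varepsilon^i$. On the left it is $\varepsilon^{i+1}$ or $0$. For small $\varepsilon>0$, every inequality thus bounds $v$ from below by an affine function of $(t,\xi)$. Let $g$ be the maximum of these functions.

By Step 2, the set $\{\xi:g(t,\xi)\le v\}$ is nonempty exactly when $v\ge\psi(t)$, and it is a singleton when $v=\psi(t)$. The origin satisfies (3.3) and (3.4), because $\ell_s(0)>0$. Hence $g(0,0)\le0$. □

Let $Q=\{(t,\xi,v):v\ge g(t,\xi)\}$. For $a>0$ let $S_a(t,\xi,v)=(at,a^{3/2}\xi,a^2v)$. If $l=2\nu$, we define
$$K_a=[-1,1]^{2\nu}\cap(S_aQ-e_{2\nu}). \tag{3.5}$$
If $l=2\nu+1$, we let $K_a$ be the product of this set with $[-1,1]$.

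On the cube, each added inequality has the form $u_{2\nu}\ge-1+O(\sqrt a)$. Hence $K_a$ converges to $[-1,1]^l$ in the Hausdorff distance as $a\to0$. For small $a$ it has nonempty interior, has at most $2l+\nu(n+1)$ facets, and contains $-e_{2\nu}$ and $(1,\dots,1)$.

**Lemma 3.2.** Let $\sigma>0$, $\bar q=-(1+\sigma)e_{2\nu}$ and $0\le j\le N-2$. Let $H\subset\mathbb R^l$ be compact, and let $R$ be the remainder for $K=K_a$. As $a\to0$, the following limits hold uniformly in $h\in H$.

(i) If $h_1-\sigma\tau^j\in(t_{j+1},t_j)$ on $H$, then $a^{-1}R(\bar q,ah)\to\sigma\tau^je_1$.

(ii) If $h_1-t_{j+1}\in(\sigma\tau^{j+1},\sigma\tau^j)$ on $H$, then $a^{-1}R(\bar q,ah)\to-t_{j+1}e_1$.

*Proof.* For odd $l$ the last coordinate decouples, and its remainder vanishes for small $a$. So let $l=2\nu$. The projection of $\bar q$ onto the cube is $-e_l\in K_a$, and thus $P(\bar q)=-e_l$. By compactness, it suffices to consider sequences $a\to0$ and $h^a\to h$ in $H$, and to obtain the limit along a subsequence.

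Write $h^a=(h^a_1,h^a_\xi,h^a_l)$. The projection of $\bar q+ah^a$ onto $S_aQ-e_l$ is $S_a\zeta_a-e_l$, where $\zeta_a$ minimizes over $Q$ the function
$$f_a(t,\xi,v)=\tfrac12(t-h_1^a)^2+\sigma v+\tfrac a2|\xi|^2-\sqrt a\,h^a_\xi\cdot\xi+\tfrac{a^2}2v^2-ah^a_lv .$$
Up to an additive constant, this is the squared distance divided by $2a^2$. The convex functions $f_a$ converge locally uniformly, together with their gradients, to $f_0=\frac12(t-h_1)^2+\sigma v$.

By Lemma 3.1, $f_0$ has a unique minimizer $\zeta^\circ=(t^\circ,\xi^\circ,\psi(t^\circ))$ on $Q$. It is determined by $h_1-t^\circ\in\sigma\,\partial\psi(t^\circ)$. By (3.1), $t^\circ=h_1-\sigma\tau^j$ in case (i) and $t^\circ=t_{j+1}$ in case (ii). On the intersection of $Q$ with any fixed sphere about $\zeta^\circ$, we have $f_a>f_a(\zeta^\circ)$ for small $a$. Convexity then gives $\zeta_a\to\zeta^\circ$.

Along a subsequence, $\zeta_a$ lies in the relative interior of a fixed face $F$ of $Q$. Then $\zeta^\circ\in F$, and every point of $F$ minimizes $\zeta\mapsto\nabla f_a(\zeta_a)\cdot\zeta$ over $Q$. In the limit,
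$$F\subset F^\circ:=\operatorname*{argmin}_{(t,\xi,v)\in Q}\ \big(\sigma v-(h_1-t^\circ)t\big).$$
By Lemma 3.1, deleting $\xi$ maps $F^\circ$ bijectively onto a part of the graph of $\psi$. This part is the piece of slope $\tau^j$ in case (i), and the point above $t_{j+1}$ in case (ii). In both cases $\zeta^\circ$ lies in the relative interior of $F^\circ$, so $F=F^\circ$.

Since $\psi(t^\circ)>0$, the point $S_a\zeta_a-e_l$ lies in the open cube for small $a$. It is therefore also the projection onto $K_a$, and its face in $K_a$ has the affine hull $S_a(\operatorname{aff}F^\circ)-e_l$. Consequently $R(\bar q,ah^a)=-S_a\zeta_a'$, where $\zeta_a'$ minimizes
$$\tfrac12t^2+\sigma v+\tfrac a2|\xi|^2+\tfrac{a^2}2v^2$$
over $\operatorname{aff}F^\circ$.

In case (ii), $\zeta_a'=\zeta^\circ$. In case (i), $\operatorname{aff}F^\circ$ is a line parametrized by $t$, on which $dv/dt=\tau^j$. Thus $\zeta'_a$ converges to the point of this line with $t=-\sigma\tau^j$. Since $a^{-1}S_a(t,\xi,v)=(t,\sqrt a\,\xi,av)$, both limits follow. □

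## 4. Lower bound

The next lemma allows us to prescribe the solution and to confine the nonlinearity to a small part of $\omega$.

**Lemma 4.1.** Let $q_*\in H^2(\omega,\mathbb R^l)$ have compact support in $\omega$. Then there is $y_d$ for which (1.1) holds with this $q_*$.

Suppose also that $q_*=\hat q$ on a measurable set $\omega_0\subset\omega$ with $\beta^2|\omega\setminus\omega_0|\le\gamma$, and that $P$ maps the open unit ball about $\hat q$ to a single vertex of $K$. Then every run with $\delta_0<1/\beta$ is $\gamma$-contractive, and $G^k$ and $R^k$ vanish on $\omega_0$ for all $k$.

*Proof.* Take $p_*=\alpha\mathcal Bq_*\in W$ and $y_d=\Lambda^*p_*+\Lambda^{-1}\mathcal BP(q_*)$. If $\delta_k<1/\beta$, then $|h^k|<1$, so $G^k=0$ and $R^k=0$ on $\omega_0$. By (2.3), $\delta_{k+1}\le\beta^2|\omega\setminus\omega_0|\,\delta_k\le\gamma\delta_k$. Induction completes the proof. □

For $x\in\omega$, define $w_x\in L^2(\Omega,\mathbb R^l)$ by $(w_x,z)=e_1\cdot(A^*z)(x)$. The Hölder embedding shows that $x\mapsto w_x$ is continuous. We have $w_x\ne0$, because the range of $A^*$ contains $C_c^\infty(\omega,\mathbb R^l)$. For measurable $E\subset\omega$,
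$$A(\chi_Ee_1)=\int_Ew_x\,dx. \tag{4.1}$$

Fix $x_0\in\omega$, and put $w=w_{x_0}$ and $\kappa=\|w\|\le\beta$. Choose an open ball $U\subset\omega$ about $x_0$ on which $\|w_x-w\|\le\kappa/40$. Set $\Gamma=3\beta/\kappa$ and $\eta=\kappa/(80\beta)$, and fix $\rho_0>0$ with
$$\rho_0\le\frac\eta{12},\qquad \frac{5\beta^2\rho_0}{\kappa^2}\le\min\Big\{\gamma,\frac1{40}\Big\},\qquad \frac{5\rho_0}{2\kappa^2}<|U|. \tag{4.2}$$

The example uses $J$ small subsets of $U$, on which $q_*$ lies at different distances from $K$. For each edge of the graph of $\psi$, these subsets take turns in producing the dominant part of the remainder. Each edge then accounts for $J$ Newton steps.

**Proposition 4.2.** Let $n\ge2$ and $J\ge1$ be integers. Put $\rho=\rho_0/J$, and construct $K_a$ with $\tau=\rho^J$. For all sufficiently small $a$ there is $y_d$ such that, for $K=K_a$, every run with $\delta_0<1/\beta$ is $\gamma$-contractive, and some run with $\delta_0=5a/(2\kappa)<1/\beta$ satisfies
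$$\theta_k\ge\tfrac45\rho\qquad\text{for }0\le k<J(n^\nu-1).$$

*Proof. Step 1: the pointwise remainders.* Put
$$\bar q_i=-(1+\rho^i)e_{2\nu}\quad(0\le i<J),\qquad H_k=\{h:\ 2\rho^k\le h_1\le3\rho^k,\ |h|\le\Gamma\rho^k\}.$$
Let $0\le k<J(N-1)$, and write $k=Jj+i_k$ with $0\le i_k<J$. Then $j\le N-2$, $t_j\ge4\rho^k$ and $t_{j+1}\le4\rho^{k+1}$. Note that $\rho<1/4$. We apply Lemma 3.2 with $H=H_k$ and $\sigma=\rho^i$, so that $\sigma\tau^j=\rho^{k+i-i_k}$.

If $i\ge i_k$, then $h_1-\sigma\tau^j\in[\rho^k,3\rho^k]\subset(t_{j+1},t_j)$. Case (i) applies, with the limit $\rho^{k+i-i_k}e_1$.

If $i<i_k$, then $h_1-t_{j+1}\in[\rho^k,3\rho^k]$, while $\sigma\tau^{j+1}\le\rho^{k+1}$ and $\sigma\tau^j\ge\rho^{k-1}$. Case (ii) applies, with a limit of norm at most $4\rho^{k+1}$.

The limit for $i=i_k$ is thus $\rho^ke_1$. The norms of the other limits add up to at most
$$(2\rho+4J\rho)\rho^k\le6\rho_0\rho^k\le\tfrac12\eta\rho^k.$$
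There are finitely many pairs $(i,k)$. Hence, for small $a$ and all $k<J(N-1)$,
$$\sup_{h\in H_k}|R(\bar q_{i_k},ah)-a\rho^ke_1|+\sum_{i\ne i_k}\ \sup_{h\in H_k}|R(\bar q_i,ah)|\le\eta a\rho^k. \tag{4.3}$$

*Step 2: the data.* Let $\mu=5\rho/(2\kappa^2)$. By (4.2) there are disjoint compact sets $E_0,\dots,E_{J-1}\subset U$, each of measure $\mu$. Choose a compact set $\omega_0\subset\omega$, disjoint from them, such that
$$Z=\omega\setminus(\omega_0\cup E_0\cup\dots\cup E_{J-1})$$
has measure at most $\eta\mu/\Gamma$. Choose $q_*\in C_c^\infty(\omega,\mathbb R^l)$ equal to $\bar q_i$ on $E_i$ and to $\hat q=(2,\dots,2)$ on $\omega_0$.

The unit ball about $\hat q$ is projected to the vertex $(1,\dots,1)$ of $K_a$. Furthermore,
$$\beta^2|\omega\setminus\omega_0|\le2\beta^2J\mu\le\min\{\gamma,1/40\}.$$
Lemma 4.1 provides $y_d$ and the assertion on contractivity. By (2.4), runs with $\delta_0<1/\beta$ also satisfy
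$$\|z^{k+1}-AR^k\|\le\tfrac1{40}\|AR^k\|. \tag{4.4}$$

*Step 3: the run.* Put $a_k=5a\rho^k/(2\kappa^2)$, so that $a_{k+1}=\mu a\rho^k$. Start from $z^0=a_0w$, with $a$ so small that $\delta_0=5a/(2\kappa)<1/\beta$. We claim that
$$\|z^k-a_kw\|\le\tfrac1{10}a_k\kappa\qquad\text{for }0\le k\le J(N-1). \tag{4.5}$$

Suppose that (4.5) holds for some $k<J(N-1)$. Then $|h^k|\le\frac{11}{10}\beta a_k\kappa\le\Gamma a\rho^k$ on $\omega$. For $x\in U$,
$$|h_1^k(x)-a_k\kappa^2|\le|(w_x-w,z^k)|+|(w,z^k-a_kw)|\le\Big(\frac{11}{400}+\frac1{10}\Big)a_k\kappa^2\le\frac15a_k\kappa^2 .$$
Since $a_k\kappa^2=\frac52a\rho^k$, it follows that $h^k(x)\in aH_k$ on $U$.

We use (4.3) on the sets $E_i$, Lemma 2.1 on $Z$, and $R^k=0$ on $\omega_0$. This gives
$$\|R^k-a\rho^k\chi_{E_{i_k}}e_1\|_{L^1(\omega)}\le\mu\eta a\rho^k+|Z|\,\Gamma a\rho^k\le2\eta a_{k+1}.$$
By (2.1), (4.1) and the choice of $U$,
$$\|AR^k-a_{k+1}w\|\le\Big(2\beta\eta+\frac\kappa{40}\Big)a_{k+1}=\frac1{20}a_{k+1}\kappa .$$
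Together with (4.4), this yields
$$\|z^{k+1}-a_{k+1}w\|\le\Big(\frac1{20}+\frac{21}{800}\Big)a_{k+1}\kappa\le\frac1{10}a_{k+1}\kappa,$$
which proves (4.5). In particular, $\theta_k\ge\frac9{11}\rho\ge\frac45\rho$ for $k<J(N-1)$. □

**Theorem 4.3.** Let $\Omega,\omega,l,\Lambda,\alpha$ be as in Section 1, and let $\gamma\in(0,1)$. There are $c,\bar\theta>0$ with the following property. For every $m\ge4l$ and $\theta\in(0,\bar\theta]$, there exist a polytope $K$ with at most $m$ facets, a desired state $y_d$ and a $\gamma$-contractive run such that
$$\theta_k\ge\theta\qquad\text{for all }0\le k<c\,\frac{m^{\lfloor l/2\rfloor}}{\theta}.$$
The polytope, the desired state and the run can be chosen so that both $\delta_0$ and the Hausdorff distance from $K$ to $[-1,1]^l$ are arbitrarily small.

*Proof.* Put $\bar\theta=\frac45\rho_0$, and apply Proposition 4.2 with
$$J=\lfloor\bar\theta/\theta\rfloor,\qquad n=\lfloor(m-2l)/\nu\rfloor-1.$$
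Then $2l+\nu(n+1)\le m$ and $n\ge m/(2l)\ge2$. Moreover, $\frac45\rho=\bar\theta/J\ge\theta$ and
$$J(n^\nu-1)\ge\frac{\bar\theta}{4\theta}\Big(\frac m{2l}\Big)^\nu.$$
The last assertion follows by taking $a$ small. □

Let $\mathcal N(m,L)$ be the supremum of $\min\{k:\delta_k\le e^{-L}\delta_0\}$ over all polytopes with at most $m$ facets, all $y_d$ and all $\gamma$-contractive runs. If $\alpha\ge\|\Lambda^{-1}\mathcal B\|^2/\gamma$, this is the worst case over all initial guesses.

**Corollary 4.4.** For all $m\ge4l$ and $L\ge1$,
$$\frac{c\,L}{\log(2+L/m^{\lfloor l/2\rfloor})}\le\mathcal N(m,L)\le\frac{C\,L}{\log(2+L/m^{\lfloor l/2\rfloor})}.$$

*Proof.* Put $X=L/m^\nu$, and apply Theorem 4.3 with $\theta=\bar\theta/(2+X)$. Since $m^\nu/\theta\ge L$, the run satisfies $\delta_k\ge\theta^k\delta_0$ for $k\le cL$. Hence $\mathcal N(m,L)\ge\min\{cL,\,L/\log(1/\theta)\}$, which gives the lower bound.

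For the upper bound, suppose that $k\ge1$ and $\delta_k>e^{-L}\delta_0$. Contractivity gives $k\le L/\log(1/\gamma)$, which suffices if $X\le1$. Let $X>1$, and let $C_1$ be the constant in (2.6). If $k\ge C_1m^\nu\sqrt{2+X}$, then (2.6) gives $k\le2L/\log(2+X)$. Otherwise
$$k\le C_1L\,\frac{\sqrt{2+X}}{X}\le \frac{CL}{\log(2+X)}.$$
The final step is absorbed in the constant, because $L/\log(2+X)\ge1/\log3$. □

**Corollary 4.5.** Let $\Lambda=-\Delta$ act componentwise, and fix $\Omega,\omega,\alpha,\gamma$. There are $\bar\theta,C>0$, independent of $l$, with the following properties. For every $l\ge2$, there are a polytope in $\mathbb R^l$ with at most $4l$ facets, arbitrarily close to $[-1,1]^l$, a desired state and a $\gamma$-contractive run whose first $3^{\lfloor l/2\rfloor}-1$ quotients are at least $\bar\theta$. For the cube itself, every $\gamma$-contractive run has at most $Cl$ such quotients.

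*Proof.* The operator $A$ acts componentwise. Therefore $\beta$, $\kappa$ and $U$, and hence $\rho_0$, can be taken from the scalar problem. Apply Proposition 4.2 with $n=3$ and $J=1$, and Theorem 2.4 for boxes. □

**Remark 4.6.** The function $q_*$ in Proposition 4.2 does not depend on $n$ or $a$. For fixed $\theta$, the examples in Theorem 4.3 therefore have the same smooth adjoint state for all $m$, and their desired states are bounded in $L^2$.

**Remark 4.7.** The usual dual line search does not alter these runs. In the variable $z$, the dual objective $\Phi$ used by Hinze & Vierling (2009) and Wachsmuth (2025) has, up to a positive factor, the gradient
$$\nabla\Phi(z)=z+A\big(P(q_*+A^*z)-P(q_*)\big).$$
In Proposition 4.2 this gradient has Lipschitz constant at most $41/40$ on the ball $\|z\|<1/\beta$. The Newton step $\Delta z=z^{k+1}-z^k$ satisfies $-(\nabla\Phi(z^k),\Delta z)\ge\|\Delta z\|^2$. Hence
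$$\Phi(z^{k+1})-\Phi(z^k)\le\tfrac{39}{80}\,(\nabla\Phi(z^k),\Delta z).$$
With exact linear solves and an Armijo parameter of at most $39/80$, every full step is accepted, and the lower bounds of this section remain valid.

## 5. Regular polygons

For $l=2$, Theorem 4.3 gives a linear phase of order $m$ steps. We now consider the standard polygonal approximation of a Euclidean norm constraint. Put $V(\varphi)=(\sin\varphi,\cos\varphi)$, and let $K$ be the regular polygon with vertices $V(2\pi i/m)$, $0\le i<m$, where $m\ge3$.

**Theorem 5.1.** For the regular $m$-gon, every $\gamma$-contractive run satisfies $\sum_k\theta_k\le C\log m$. Conversely, there are $c,\bar\theta>0$ such that, for all sufficiently large $m$, some desired state admits a $\gamma$-contractive run with $\theta_k\ge\bar\theta$ for $0\le k<c\log m$.

*Proof. Step 1: the upper bound.* By Theorem 2.4 it suffices to show that $s(K)\le C\log m$. Fix $q$, and put $u=P(q)$ and $v=q-u$. For all but at most one of the vertices $F$ we have $c/m\le|r_F(q)|\le2$. For an edge $F$,
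$$|r_F(q)|^2=\operatorname{dist}(u,\operatorname{aff}F)^2+|G_Fv|^2.$$
All but at most two edges satisfy $|G_Fv|\ge|v|\sin(\pi/m)$.

The sum of the distances to any three distinct edge lines is affine on $K$, so it is smallest at a vertex. There, one of the three distances is nonzero, and hence at least $2\sin(\pi/m)\sin(2\pi/m)$. Thus all but at most two edges satisfy $\operatorname{dist}(u,\operatorname{aff}F)\ge c/m^2$.

With at most four exceptions, the edges therefore satisfy
$$cm^{-2}(1+|v|)\le|r_F(q)|\le2(1+|v|).$$
The two ranges, the exceptional values and the value for $F=K$ meet at most $C\log m$ dyadic intervals.

*Step 2: the data.* We use $w_x$, $\kappa$ and $U$ from Section 4. Fix an integer $M\ge2$ so large that $\mu=2/(M\kappa^2)$ satisfies $\mu<|U|$ and $2\beta^2\mu\le\gamma$. Let $E\subset U$ be compact with $|E|=\mu$, and put
$$w_E=A(\chi_Ee_1),\qquad f(x)=M(w_x,w_E)=M\,e_1\cdot(A^*w_E)(x).$$
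Then $f\in H^2(\omega)$. By (4.1) and the choice of $U$, we have $1.8\le f\le2.2$ on $E$. None of these objects depends on $m$.

Choose a compact set $\omega_0\subset\omega\setminus E$ such that $Z=\omega\setminus(\omega_0\cup E)$ has measure at most $\min\{\mu,1/m\}$. Using smooth cutoffs, choose a compactly supported $q_*\in H^2(\omega,\mathbb R^2)$ with $q_*=fe_2$ on $E$ and $q_*=(m+1)e_2$ on $\omega_0$.

The normal cone at a vertex $V(\varphi)$ has axis $V(\varphi)$ and half-angle $\pi/m$. Consequently, for $t>1$,
$$P(q)=V(\varphi)\quad\text{whenever}\quad|q-tV(\varphi)|\le(t-1)\sin(\pi/m). \tag{5.1}$$
In particular, $P(q_*)=e_2$ on $E$. Since $m\sin(\pi/m)\ge2$, Lemma 4.1 applies.

*Step 3: the run.* Put
$$k_0=\Big\lfloor\frac{\log m}{3\log M}\Big\rfloor,\qquad \varphi_k=\frac{2\pi}m(-M)^{k_0-k}\quad(0\le k\le k_0).$$
Each $V(\varphi_k)$ is a vertex, and $|\varphi_k|\le2\pi m^{-2/3}$. Start from $z^0=M\varphi_0w_E$. For large $m$ we have $\delta_0<1/\beta$, so the run is $\gamma$-contractive. We claim that
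$$\|z^k-M\varphi_kw_E\|\le m^{-1/2}|\varphi_k|\qquad\text{for }0\le k\le k_0. \tag{5.2}$$

Suppose that this holds for some $k<k_0$. The implied constants below are independent of $k$ and $m$. On $E$,
$$q_1^k=f\varphi_k+O(m^{-1/2}|\varphi_k|),\qquad q_2^k=f+O(|\varphi_k|).$$
For large $m$ it follows that $\frac32\le|q^k|\le\frac52$, and that
$$q^k=|q^k|\,V\big(\varphi_k+O(m^{-7/6})\big).$$
By (5.1), $P(q^k)=V(\varphi_k)$ on $E$. There we have $G^k=0$ and
$$R^k=e_2-V(\varphi_k)=-\varphi_ke_1+O(\varphi_k^2).$$
On $Z$ we have $R^k=O(|\varphi_k|)$ by (2.3), and on $\omega_0$ both $R^k$ and $G^k$ vanish. Since $|Z|\le1/m$, estimates (2.1) and (2.4) give
$$z^{k+1}=-\varphi_kw_E+O\big(\varphi_k^2+|\varphi_k|/m\big)=M\varphi_{k+1}w_E+O\big(m^{-2/3}|\varphi_{k+1}|\big)$$
in $L^2$. This proves (5.2) for large $m$. As $w_E\ne0$, we conclude that $\theta_k\ge1/(2M)$ for all $k<k_0$ once $m$ is large enough. □
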